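# Optimal Estimation and Inference for the Minimizer of an Additive Convex Function under Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Additive convex costs are the standard objectives of resource allocation and network flow (Rockafellar, 1984; Ibaraki and Katoh, 1988). In those problems the coordinates are tied together by budgets or conservation laws. Chen (n.d.) develops a function-specific theory for estimating the minimizer of an additive convex function over the whole cube, where each coordinate can be treated alone. We ask what becomes of that theory when a known convex constraint couples the coordinates.

We observe
$$dY(\mathbf t)=\mathbf f(\mathbf t)\,d\mathbf t+\varepsilon\, d\mathbf W(\mathbf t),\qquad \mathbf f(\mathbf t)=f_0+\sum_{i=1}^s f_i(t_i),\qquad \mathbf t\in[0,1]^s,$$
where $\mathbf W$ is a Brownian sheet. Each $f_i$ has integral zero and lies in $\mathcal C$, the class of continuous convex functions on $[0,1]$. Write $\mathcal F_s$ for the class of such $\mathbf f$.

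The constraint $K$ belongs to $\mathcal K_s$, the closed convex subsets of $[0,1]^s$ that meet the open cube. A convex set that misses the open cube has a constant coordinate, which can be dropped. Let $\mathcal F_s(K)$ consist of the $\mathbf f\in\mathcal F_s$ with a unique minimizer $Z_K(\mathbf f)$ over $K$. This minimizer is our target.

### 1.1. Benchmarks and the Price of Adaptation

The local minimax benchmark of Cai and Low (2015) is
$$R_K(\varepsilon;\mathbf f)=\sup_{\mathbf g\in\mathcal F_s(K)}\inf_{\tilde Z}\max_{\mathbf h\in\{\mathbf f,\mathbf g\}}\mathbb E_{\mathbf h}\|\tilde Z-Z_K(\mathbf h)\|^2 .$$
For the cube, Chen (n.d.) shows that every estimator exceeds it somewhere by a factor of order $s^{2/3}$. We allow the benchmark a noise level $L$ times larger, and define the price of adaptation as
$$\Pi_K(L)=\inf_{\tilde Z}\sup_{\mathbf f\in\mathcal F_s(K)}\frac{\mathbb E_{\mathbf f}\|\tilde Z-Z_K(\mathbf f)\|^2}{R_K(L\varepsilon;\mathbf f)},\qquad 0/0:=0 .$$
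For $s\ge17$ and all $L$ above an absolute constant, we prove
$$\tfrac1{48}\,e^{cs/L^2}\le\sup_{K\in\mathcal K_s}\Pi_K(L)\le16\,e^{Cs/L^2}.\tag{1.1}$$
So coupling can make the price exponential in $s$. But a factor of order $s$ in the sample size $\varepsilon^{-2}$ always reduces it to a constant, and no smaller order does. No smoothness, condition number or logarithm of $1/\varepsilon$ enters.

### 1.2. One Separable Fit for All Constraints

We construct one additive convex fit $\hat{\mathbf f}$, axis by axis and without reference to $K$. Our main theorem says that, for every $K$, its minimizer $\hat Z_K$ is distributed as the *exact* minimizer of some $\mathbf g\in\mathcal F_s(K)$ with
$$\|g_i-f_i\|^2\le C\varepsilon^2(1+\xi_i),\qquad \xi_1,\dots,\xi_s\ \text{independent standard exponentials}.\tag{1.2}$$
Up to the constant, this is what least squares would give if every component were known to be linear. A general convex component cannot itself be estimated this accurately.

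The difficulty is that the constraint selects, using the data from all axes, the point at which each fitted slope matters. We show that this selection costs nothing, because the law of $\hat Z_K$ depends only on the one-point marginal laws of the fitted slopes.

Two further results complete the answer.

- Under a budget constraint, the same fit is optimal for $\ell_1$ loss near every function, up to an absolute constant, and the rate has an explicit water-filling formula.
- For honest confidence sets the selection does have a cost. In any fixed dimension $s\ge4$, the worst-case inflation of the noise level is of exact order $\sqrt{\log(1/\varepsilon)}$ over Lipschitz components.

### 1.3. Related Literature

The closest works are Cai, Chen and Zhu (2024), on one convex function, and Chen (n.d.), on the cube. We take water-filling from the first, and the projection representation and separable methods from the second. Neither has a coupling constraint. Deng, Han and Sen (2020) give asymptotic intervals for a univariate minimizer. Instance-wise optimality with stochastic gradients or sampled losses is studied by Chatterjee et al. (2016), Duchi and Ruan (2021), and Jiang and Pananjady (2026). Statement (1.2) is a backward error bound in the sense of numerical analysis. It is a statistical counterpart of the theorem of Hochbaum and Shanthikumar (1990) that separable convex programs are computationally close to linear ones.

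Several of our tools are classical. Kernels whose bias has a known sign, and multiscale bands, appear in Dümbgen (2003). Monotonization by rearrangement appears in Dette, Neumeyer and Pilz (2006). Our invariance principle combines Lindeberg's replacement method with the relation between a convex minimizer and the sign of a derivative (Huber, 1964). We have not seen the principle stated before.

### 1.4. Organization of the Paper

Section 2 gives benchmarks and lower bounds. Section 3 constructs the fit and states its optimality. Section 4 treats confidence sets, and Section 5 discusses the scope of the results. All proofs are in Section 6.

### 1.5. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or $L_2$ norm, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between uses. One-sided derivatives are written $f'(t\pm)$. Subdifferentials treat functions as $+\infty$ outside their domain. Note that $\|\mathbf f-\mathbf g\|^2=(f_0-g_0)^2+\sum_i\|f_i-g_i\|^2$.

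## 2. Local Minimax Rates and Lower Bounds

### 2.1. Local Modulus of Continuity

Define
$$\omega_K(\delta;\mathbf f)=\sup\{\|Z_K(\mathbf g)-Z_K(\mathbf f)\|^2:\mathbf g\in\mathcal F_s(K),\ \|\mathbf g-\mathbf f\|\le\delta\}.$$

**Proposition 2.1.** *For $\mathbf f\in\mathcal F_s(K)$,*
$$\tfrac1{16}\sup_{\delta>0}e^{-\delta^2/(2\varepsilon^2)}\omega_K(\delta;\mathbf f)\le R_K(\varepsilon;\mathbf f)\le\sup_{\delta>0}\Phi\Big(-\frac{\delta}{2\varepsilon}\Big)\omega_K(\delta;\mathbf f).$$

### 2.2. Non-adaptivity

On the cube, doubling $\delta$ changes the modulus by a bounded factor. When the minimizer sits at a vertex of a general $K$, the modulus can be zero over a long range of $\delta$. This leads to much stronger non-adaptivity.

**Theorem 2.1 (Lower Bound for the Price).** *For $s\ge17$ there is a polytope $K\in\mathcal K_s$ such that $\Pi_K(L)\ge\frac1{48}e^{cs/L^2}$ for all $\varepsilon,L>0$.*

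### 2.3. Local Characterization under a Budget

Let $s\ge2$, $0<b<s$, and $K_b=\{\mathbf t\in[0,1]^s:\sum_it_i=b\}$. For a price $\mu\in\mathbb R$, define the water level $u_i(\mu)$ and the water surface $J_i(\mu)$ of $f_i(x)-\mu x$ by
$$\int_0^1\big(u_i(\mu)-f_i(x)+\mu x\big)_+^2\,dx=\varepsilon^2,\qquad J_i(\mu)=\{x:f_i(x)-\mu x\le u_i(\mu)\}.$$
Call $\mu$ a *balancing price* if the midpoints of the intervals $J_i(\mu)$ sum to $b$. For such a price, put
$$\beta_b(\mathbf f)=\sum_{i=1}^s|J_i(\mu)|-\max_i|J_i(\mu)| .$$
Let $\mathcal N(\mathbf f)=\{\mathbf h\in\mathcal F_s(K_b):\|h_i-f_i\|\le2\varepsilon,\ 1\le i\le s\}$.

**Theorem 2.2 (Lower Bound under a Budget).** *Every $\mathbf f\in\mathcal F_s$ has a balancing price. For any choice of it,*
$$\inf_{\tilde Z}\sup_{\mathbf h\in\mathcal N(\mathbf f)}\mathbb E_{\mathbf h}\|\tilde Z-Z_{K_b}(\mathbf h)\|_1\ge\tfrac12\beta_b(\mathbf f).$$

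Theorem 3.4 gives the matching upper bound. The Lagrange multiplier cannot replace the balancing price. For example, take $b=s/2$ and $f_i(x)=(1/2-x)_+^2$, centered. The multiplier is $0$, where all widths are of order one. By scaling, for small $\varepsilon$ there is a balancing price of order $-\varepsilon^{3/5}$, and $\beta_b(\mathbf f)\asymp s\varepsilon^{2/5}$.

## 3. A Separable Fit and Adaptive Optimal Procedures

### 3.1. An Invariance Principle

Let $\mathcal G$ be the class of lower semicontinuous, strictly convex functions $[0,1]\to(-\infty,\infty]$ that are finite on $(0,1)$.

**Theorem 3.1 (Invariance).** *Let $(G_i)_{i\le s}$ and $(\tilde G_i)_{i\le s}$ each consist of independent random elements of $\mathcal G$. Suppose that $G_i'(t+)$ and $\tilde G_i'(t+)$ have the same law for each $i$ and each fixed $t\in(0,1)$. Then, for every $K\in\mathcal K_s$, the minimizers over $K$ of $\sum_iG_i(t_i)$ and $\sum_i\tilde G_i(t_i)$ have the same law.*

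The dependence between slope errors at different points is therefore irrelevant. We may replace all the noise on an axis by a single uniform variable.

### 3.2. Adaptive Separable Procedure

Let $Y_i$ be the $i$th projection of Chen (n.d.):
$$Y_i(x)=\int\big(\mathbb 1\{t_i\le x\}-x\big)\,dY(\mathbf t).$$
The $Y_i$ are independent, since centered functions of different coordinates are orthogonal. We integrate only step functions of integral zero against them. We may therefore write $dY_i=f_i\,dx+\varepsilon\,dW_i$ with independent Brownian motions $W_i$.

#### 3.2.1. Slope Statistics

For an anchor $u\in(0,1)$ and a scale $h>0$, let
$$\phi^1_{u,h}=\mathbb 1_{[u-h,u]}-\mathbb 1_{[u-2h,u-h]},\qquad \phi^2_{u,h}=-2\cdot\mathbb 1_{[u-h,u]}+3\cdot\mathbb 1_{[u,u+h]}-\mathbb 1_{[u+h,u+2h]},$$
and let $\bar\phi^k_{u,h}(x)=-\phi^k_{u,h}(2u-x)$. Only kernels supported in $[0,1]$ are used. Each has integral $0$ and first moment $h^2$. For $f\in\mathcal C$,
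$$\langle\phi^k_{u,h},f\rangle\le h^2f'(u-),\qquad\langle\bar\phi^k_{u,h},f\rangle\ge h^2f'(u+).\tag{3.1}$$
The first kernel measures slope. The second compares an extrapolation from the right with an average on the left, which is needed near a kink.

#### 3.2.2. Localization at Each Price

The evidence that the slope at $t$ is above $\lambda$, and below $\lambda$, is measured by
$$A_i(t,\lambda)=\sup_{k,\,h,\,u\in[t-h,t]}\Big\{\int\phi^k_{u,h}\,dY_i-\lambda h^2\Big\},\qquad B_i(t,\lambda)=\sup_{k,\,h,\,u\in[t,t+h]}\Big\{\lambda h^2-\int\bar\phi^k_{u,h}\,dY_i\Big\}.$$
Both are finite because $Y_i$ is bounded. We estimate the minimizer of $f_i(x)-\lambda x$ by
$$\hat z_i(\lambda)=\mathrm{Leb}\{t\in(0,1):A_i(t,\lambda)\le B_i(t,\lambda)\}.$$
This is nondecreasing in $\lambda$, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

#### 3.2.3. Estimation

For any nondecreasing $z$ with these limits, put $F_z(t)=\sup_\lambda\{\lambda t-\int_0^\lambda z\}$. This function is convex, lower semicontinuous and finite on $(0,1)$. By conjugate duality,
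$$\partial F_z(t)=\{\lambda:z(\lambda-)\le t\le z(\lambda+)\}.\tag{3.2}$$
The fit and the estimator are
$$\hat f_i(t)=F_{\hat z_i}(t)+\tfrac{\varepsilon}{2}t^2,\qquad \hat Z_K=\arg\min_{\mathbf t\in K}\sum_{i=1}^s\hat f_i(t_i).$$
Since $\hat f_i\in\mathcal G$, the minimizer exists and is unique.

### 3.3. Statistical Optimality

**Theorem 3.2 (Backward Error).** *There is an absolute constant $C_0$ such that the following holds for all $s$, $\varepsilon$, $\mathbf f\in\mathcal F_s$ and $K\in\mathcal K_s$. On some probability space there are independent standard exponential variables $\xi_1,\dots,\xi_s$ and a vector $Z^*$ that has the law of $\hat Z_K$ under $\mathbf f$. In every outcome, $Z^*=Z_K(\mathbf g)$ for some $\mathbf g\in\mathcal F_s(K)$ with $g_0=f_0$ and*
$$\|g_i-f_i\|^2\le C_0\varepsilon^2(1+\xi_i),\qquad1\le i\le s.$$

**Theorem 3.3 (Estimation under Any Constraint).** *For $K\in\mathcal K_s$, $\mathbf f\in\mathcal F_s(K)$, $x>0$ and $L^2\ge C_0$,*
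$$\mathbb P_{\mathbf f}\Big(\|\hat Z_K-Z_K(\mathbf f)\|^2>\omega_K\big(\varepsilon\sqrt{C_0(3s+2x)};\mathbf f\big)\Big)\le e^{-x},$$
$$\mathbb E_{\mathbf f}\|\hat Z_K-Z_K(\mathbf f)\|^2\le16\,e^{2C_0s/L^2}R_K(L\varepsilon;\mathbf f).$$
*Both bounds remain true if any seminorm on $\mathbb R^s$ replaces the Euclidean norm in the loss, in $\omega_K$ and in $R_K$.*

Theorems 2.1 and 3.3 give (1.1).

**Theorem 3.4 (Estimation under a Budget).** *For every $\mathbf f\in\mathcal F_s$, every $b\in(0,s)$ and any balancing price,*
$$\sup_{\mathbf h\in\mathcal N(\mathbf f)}\mathbb E_{\mathbf h}\|\hat Z_{K_b}-Z_{K_b}(\mathbf h)\|_1\le C\beta_b(\mathbf f).$$

By Theorem 2.2, this is optimal among all estimators, separable or not, with a constant free of $s$.

## 4. Confidence Sets

Let $\mathcal L_s(K)$ consist of the $\mathbf f\in\mathcal F_s(K)$ whose components are 1-Lipschitz. A random set $CS$ is *honest* if it contains $Z_K(\mathbf f)$ with probability at least $1-\alpha$ for every $\mathbf f\in\mathcal L_s(K)$. On the cube, with $s$ and $\alpha$ fixed, the hypercubes of Chen (n.d.) have diameter of the same order as the estimation error. Two linear equations are enough to destroy this property.

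**Theorem 4.1 (Lower Bound).** *Let $s\ge4$ and $\alpha\le0.2$, and let $\varepsilon$ be below an absolute constant. There are a two-dimensional affine slice $K\in\mathcal K_s$ of the cube and an $\mathbf f\in\mathcal L_s(K)$, both depending on $\varepsilon$, such that every honest set satisfies, with $\mathbb P_{\mathbf f}$-probability at least $1/2$,*
$$\operatorname{diam}(CS)^2\ge c\Big(\frac{\log(1/\varepsilon)}{L^2}\Big)^{2/5}\omega_K(L\varepsilon;\mathbf f)\quad\text{for all }L\ge1 .$$

**Theorem 4.2 (Upper Bound).** *Let $\varepsilon\le1/2$ and $0<\alpha<1$. For every $K\in\mathcal K_s$ there is an honest set such that, under every $\mathbf f\in\mathcal L_s(K)$, with probability at least $1-\alpha$,*
$$\operatorname{diam}(CS)^2\le4\,\omega_K\Big(C\varepsilon\sqrt{s\log\tfrac{s}{\alpha\varepsilon}};\mathbf f\Big).$$

## 5. Discussion

Separable fitting survives arbitrary convex coupling, although the minimizer no longer separates. Estimation and honest inference then behave differently: only inference pays a logarithm of $1/\varepsilon$.

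The results have three limits. First, one fit serves every $K$, but each probability statement concerns a $K$ fixed in advance. Second, (1.1) is sharp in the worst case over $K$, and its upper bound requires $L^2\ge C_0$. We prove a matching local lower bound at every function only for budgets. Third, we have not treated computation or regression on a grid. Theorem 3.1 applies to the grid model unchanged, so what is missing there is a discrete version of Proposition 6.1.

## 6. Proofs

### 6.1. Notation and Preliminaries

If $e$ is absolutely continuous and $e'\ge\sigma\ge0$ on an interval of length $d$, then
$$\|e\|^2\ge\sigma^2d^3/12.\tag{6.1}$$
Indeed, on that interval $\int e^2\ge(2d)^{-1}\iint(e(x)-e(y))^2\,dx\,dy$. The same bound holds if $e'\le-\sigma$.

The kernels satisfy
$$\langle\phi^1_{t,h},f\rangle=\int_{t-2h}^{t-h}[f(x+h)-f(x)]\,dx,\qquad\tfrac12\langle\phi^2_{t,h},f\rangle=\int_0^h[2f(t+y)-f(t+2y)-f(t-y)]\,dy.\tag{6.2}$$
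Convexity gives $2f(t+y)-f(t+2y)\le f(t)$ and $f(t)-f(t-y)\le yf'(t-)$. Together with reflection, this proves (3.1).

Let $h_j=2^{-j}h_0$, and let $\psi_j$ be supported in $[t-2h_j,t+2h_j]$ with $|\psi_j|\le3$. The Gram matrix of the functions $h_j^{-1/2}\psi_j$ has entries at most $36\cdot2^{-|j-l|/2}$ in absolute value, so its operator norm is bounded. Hence
$$\Big\|\sum_ja_jh_j^{-1/2}\psi_j\Big\|^2\le C\sum_ja_j^2,\qquad\sum_j\frac{\langle\psi_j,v\rangle^2}{h_j}\le C\|v\|^2.\tag{6.3}$$

For $f\in\mathcal C$, $t\in[0,1]$ and $\lambda\in\mathbb R$, define
$$D(t,\lambda;f)=\inf\{\|g-f\|:g\in\mathcal C,\ t\text{ minimizes }g(x)-\lambda x\}.$$

**Lemma 6.1.** *(a) $D$ is 1-Lipschitz in $\lambda$ and lower semicontinuous in $t$.*

*(b) Let $\mathbf y\in K$ and $\boldsymbol\mu\in\mathbb R^s$ satisfy $\langle\boldsymbol\mu,\mathbf x-\mathbf y\rangle\ge0$ for all $\mathbf x\in K$. Then $\mathbf y=Z_K(\mathbf g)$ for some $\mathbf g\in\mathcal F_s(K)$ with $g_0=f_0$ and $\|g_i-f_i\|\le D(y_i,\mu_i;f_i)+\varepsilon$ for all $i$.*

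*Proof.* (a) Adding a linear function to $g$ gives the first claim. For the second, subtract $\lambda x$ so that $\lambda=0$. If $g$ is minimized at $t'\in(0,t)$, then $x\mapsto g(xt'/t)$ is minimized at $t$. Its distance from $f$ is at most $\sqrt{t/t'}\,\|g-f\|+o(1)$ as $t'\uparrow t$. Reflection handles $t'\downarrow t$.

(b) Take near-optimal functions in the definition of $D$, add a small positive multiple of $(x-y_i)^2$, and center them. Centering does not increase the distance to $f_i$. Now $\mathbf y$ uniquely minimizes $\mathbf g(\mathbf x)-\langle\boldsymbol\mu,\mathbf x\rangle$ on the cube, and it minimizes $\langle\boldsymbol\mu,\mathbf x\rangle$ on $K$. ∎

### 6.2. Proof of Proposition 2.1

An estimator gives a test between $\mathbf f$ and $\mathbf g$ by choosing the nearer minimizer. When the test errs, the loss is at least $\|Z_K(\mathbf f)-Z_K(\mathbf g)\|^2/4$. The larger error probability is at least $\frac14e^{-\mathrm{KL}}$, where $\mathrm{KL}=\|\mathbf f-\mathbf g\|^2/(2\varepsilon^2)$ (Tsybakov, 2009, Theorem 2.2). This gives the lower bound. For the upper bound, use the likelihood ratio test, whose error probabilities both equal $\Phi(-\|\mathbf f-\mathbf g\|/(2\varepsilon))$. The argument works for any seminorm. ∎

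### 6.3. Proof of Theorem 2.1

By the Varshamov–Gilbert bound, there is $V\subset\{\pm1\}^s$ with $|V|\ge e^{s/8}$ and pairwise Hamming distances at least $s/4$. Put
$$\mathbf x_v=\tfrac12\mathbf 1+\tfrac14v,\qquad K=\operatorname{conv}\{\mathbf x_v:v\in V\},\qquad\mathbf f_v(\mathbf t)=-\varepsilon\sum_iv_i(t_i-\tfrac12).$$
Then $Z_K(\mathbf f_v)=\mathbf x_v$, and distinct vertices have squared distance at least $s/16$.

The Kullback–Leibler divergence of $\mathbb P_{\mathbf f_v}$ from $\mathbb P_0$ is $s/24$. By Fano's inequality, any guess of $v$ has average error probability at least $2/3-8(\log2)/s\ge1/3$. So every estimator has risk at least $s/192$ at some $\mathbf f_v$.

Now suppose $Z_K(\mathbf g)\ne\mathbf x_v$. The function $e_i=g_i-f_{v,i}$ is convex. Let $\sigma_i$ be a subgradient of it at $x_{v,i}\in\{1/4,3/4\}$. Applying (6.1) on the appropriate side, with $d=1/4$, gives $\sigma_i^2\le768\|e_i\|^2$.

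Since $\mathbf x_v$ does not minimize $\mathbf g$, some $w\in V$ has $\langle\sigma-\varepsilon v,\mathbf x_w-\mathbf x_v\rangle<0$. If $v$ and $w$ differ in $m\ge s/4$ places, this implies $\varepsilon m<\sqrt m\,\|\sigma\|$. Thus $\|\mathbf g-\mathbf f_v\|^2\ge\varepsilon^2s/3072$.

So $\omega_K(\delta;\mathbf f_v)=0$ when $\delta^2<\varepsilon^2s/3072$, and it never exceeds $s/4$. Proposition 2.1 gives $R_K(L\varepsilon;\mathbf f_v)\le\frac s4e^{-cs/L^2}$, and the theorem follows. ∎

### 6.4. Proof of Theorem 2.2

The level $u_i(\mu)$ is continuous in $\mu$ and strictly exceeds the minimum of $f_i(x)-\mu x$. By convexity, the endpoints of $J_i(\mu)$ are continuous too. If $a$ is the left endpoint, then
$$u_i(\mu)-f_i(x)+\mu x\ge\mu(x-a)-2\|f_i\|_\infty .$$
This forces $a\to1$ as $\mu\to\infty$. Similarly, the right endpoint tends to $0$ as $\mu\to-\infty$. The intermediate value theorem gives a balancing price $\mu$.

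Let $m_i$ and $\rho_i$ be the midpoint and length of $J_i(\mu)$, ordered so that $\rho_1\ge\dots\ge\rho_s$. Put $v_{2k-1}=-v_{2k}=\rho_{2k}/2$ for $2k\le s$, and $v_s=0$ if $s$ is odd. Then $\mathbf m\pm\mathbf v\in K_b\cap\prod_iJ_i(\mu)$ and $\|\mathbf v\|_1\ge\beta_b(\mathbf f)/2$.

Let $\mathbf h^\pm$ have as components the centered versions of
$$\max\{f_i(x),\,u_i(\mu)+\mu x\}+\delta(x-m_i\mp v_i)^2 .$$
For small $\delta>0$, both lie in $\mathcal N(\mathbf f)$, and their minimizers over $K_b$ are $\mathbf m\pm\mathbf v$. The larger of the two risks is at least $\|\mathbf v\|_1(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two laws. It tends to $0$ with $\delta$. ∎

### 6.5. Proof of Theorem 3.1

Take the two tuples independent of each other and replace one component at a time. It suffices to replace $G_1$ by $\tilde G_1$, conditionally on all other components. With those fixed, let
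$$\psi(t)=\min\Big\{\sum_{j\ge2}G_j(x_j):\mathbf x\in K,\ x_1=t\Big\}.$$
This function is proper, convex and lower semicontinuous. Where it is finite, strict convexity gives a unique minimizing point $\mathbf x(t)$, which is a Borel function of $t$. The full minimizer is $\mathbf x(T)$, where $T$ is the unique minimizer of $G_1+\psi$.

Let $[a,b]$ be the closure of the domain of $\psi$. For $a<t<b$,
$$T\le t\iff G_1'(t+)\ge-\psi'(t+).$$
The probability of this event is unchanged when $\tilde G_1$ replaces $G_1$. Since $T\in[a,b]$, these probabilities determine the law of $T$, and hence that of $\mathbf x(T)$. ∎

### 6.6. Proof of Theorem 3.2

We first show that the kernels detect the distance $D$. We then bound the error at a fixed price, and finally apply Theorem 3.1.

#### 6.6.1. A Geometric Lemma

A *ladder at $t$* is a sequence of kernels $\phi_j=\phi^k_{t,h_j}$, $j\ge0$, with $k$ fixed and $h_j=2^{-j}h_0$.

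**Lemma 6.2.** *Let $f\in\mathcal C$, $t\in(0,1)$ and $f'(t-)>0$. Some ladder at $t$ satisfies*
$$D(t,0;f)^2\le C\sum_j\langle\phi_j,f\rangle_+^2/h_j .$$

*Proof.* Let $x_0<t$ minimize $f$, and subtract a constant so that $f(x_0)=0$. Put $\tau=t-x_0$ and $v(y)=f(t-y)\mathbb 1\{0\le y\le\tau\}$.

*Step 1: the rise before $t$.* Let $h_j=2^{-j-1}\tau$ and $\Delta_j=f(t-h_j)-f(t-2h_j)\ge0$. By (6.2) and convexity, $\langle\phi^1_{t,h_j},f\rangle\ge h_j\Delta_j$. Monotonicity of $f$ on $[x_0,t]$ gives $v\le\sum_j\Delta_j\mathbb 1_{[0,2h_j]}$. By (6.3),
$$\|v\|^2\le C\Sigma_1^2,\qquad\Sigma_1^2:=\sum_j\langle\phi^1_{t,h_j},f\rangle_+^2/h_j.\tag{6.4}$$

*Step 2: a competitor.* Consider two connected curves in the half-plane $\{(w,\ell):w\ge0\}$.

- The first is the graph of $\ell=f(x_0\wedge(t-w))$ for $0\le w\le t$, continued vertically upward at $w=t$. It starts at $(0,0)$ and is nondecreasing.
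- The second consists of the points $(w,f(t+2w)-2w\beta)$ with $0\le w\le(1-t)/2$ and $\beta\in\partial f(t+2w)$. It starts at $(0,f(t))$, where $f(t)>0$, and descends to $\ell=-\infty$.

The curves meet at a point $(w,\ell)$ with $w>0$ and $\ell\ge0$. Let $\beta>0$ be the corresponding slope, and put $x_1=x_0\wedge(t-w)$. Then $f(x_1)\le\ell$, with equality if $x_1>0$. If $\ell>0$, then $w\ge\tau$, so $x_1=t-w$.

Define $g=\ell$ on $[x_1,t]$, $g(x)=\ell+\beta(x-t)$ on $[t,t+2w]$, and $g=f$ elsewhere. Then $g\in\mathcal C$, and $t$ minimizes $g$.

On $[0,2w]$, the function $\varphi(y)=f(t+y)-\ell-\beta y$ is convex and nonnegative, and it vanishes at $2w$. So it is nonincreasing. On $[x_1,t]$ we have $0\le f(x)\le\ell+v(t-x)$. Therefore
$$D(t,0;f)\le\|g-f\|\le\|v\|+\ell\sqrt w+\|\varphi\|.\tag{6.5}$$

*Step 3: the second kernel.* For $y\le w$,
$$2f(t+y)-f(t+2y)=\ell+2\varphi(y)-\varphi(2y)\ge\ell+\varphi(y).$$
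Hence (6.2) gives, for $h\le w$,
$$\tfrac12\langle\phi^2_{t,h},f\rangle\ge h\varphi(h)+\int_0^h[\ell-f(t-y)]\,dy .$$
The integrand equals $\ell-v(y)$ for $y\le\tau$. On $[\tau,w]$ it is concave and nonnegative, with value $\ell$ at $\tau$. So the integral is always at least $-\int_0^hv$, and for $h=w$ it is at least $\ell w/2-\int_0^wv$.

Set $w_j=2^{-j}w$ and
$$b_j=w_j^{-1/2}\Big(\tfrac12\langle\phi^2_{t,w_j},f\rangle_++\int_0^{w_j}v\Big).$$
We have shown that $\ell\sqrt w\le2b_0$ and $\sqrt{w_j}\,\varphi(w_j)\le b_j$. Since $\varphi$ is nonincreasing, $\|\varphi\|^2\le\sum_jw_j\varphi(w_j)^2\le\sum_jb_j^2$.

By (6.3), $\sum_jb_j^2\le C(\Sigma_2^2+\|v\|^2)$, where $\Sigma_2^2=\sum_j\langle\phi^2_{t,w_j},f\rangle_+^2/w_j$. With (6.4) and (6.5), this gives $D(t,0;f)\le C\max(\Sigma_1,\Sigma_2)$. ∎

#### 6.6.2. The Error at a Fixed Price

We drop the axis index.

**Proposition 6.1.** *Let $t\in(0,1)$. If $\lambda<f'(t-)$, then*
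$$\mathbb P(\hat z(\lambda)>t)\le5\exp\{-cD(t,\lambda;f)^2/\varepsilon^2\}.$$
*If $\lambda>f'(t+)$, the same bound holds for $\mathbb P(\hat z(\lambda)<t)$.*

*Proof.* Subtracting $\lambda x$ from $f$, we may assume $\lambda=0$ and $\sigma:=f'(t-)>0$. We show that $A(t',0)>B(t',0)$ for all $t'\in[t,1)$, outside an event of the stated probability. This implies $\hat z(0)\le t$. The reflected statement gives the second claim.

Take the ladder of Lemma 6.2. Put $S_j=\langle\phi_j,f\rangle_+/\sqrt{h_j}$ and $\Sigma^2=\sum_jS_j^2$. We may assume $\Sigma>0$. Define $h_*$ by $\sigma h_*^{3/2}=\Sigma/4$. By (3.1), $S_j\le\sigma h_j^{3/2}$, so the scales below $h_*$ contribute at most $\Sigma^2/14$ to $\Sigma^2$.

The Gaussian variable
$$X=\sum_{j:\,h_j\ge h_*}S_jh_j^{-1/2}\int\phi_j\,dY$$
thus has mean at least $13\Sigma^2/14$. Its variance is at most $C\varepsilon^2\Sigma^2$ by (6.3). So $E_1=\{X>\Sigma^2/2\}$ fails with probability at most $e^{-c\Sigma^2/\varepsilon^2}$.

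If every integral in $X$ were at most $\sigma h_*^2$, Cauchy–Schwarz would give $X\le\sigma h_*^2\Sigma\sqrt{2/h_*}<\Sigma^2/2$. Hence, on $E_1$, some kernel anchored at $t$ with scale at least $h_*$ has integral above $\sigma h_*^2$. Consequently
$$A(t',0)>\sigma h_*^2\qquad\text{whenever }0\le t'-t\le h_*.\tag{6.6}$$

Next let
$$E_2=\Big\{\varepsilon|W(x)-W(t)|\le\tfrac1{720}\sigma h_*(h_*+|x-t|)\ \text{ for all }x\in[0,1]\Big\}.$$
A Brownian motion crosses the line $a+by$, with $a,b>0$, with probability $e^{-2ab}$. So $\mathbb P(E_2^c)\le4e^{-c\Sigma^2/\varepsilon^2}$.

Work on $E_1\cap E_2$. Fix $t'\in[t,1)$ and put $d=\max(t'-t,h_*)$. A kernel of scale $h$ in $A(t',0)$ or $B(t',0)$ is supported within $d+3h$ of $t$, and its jumps have total size at most $12$. Its noise term is therefore at most $\sigma d(d+h)/20$ in absolute value. By (3.1),
$$B(t',0)\le\sup_{h>0}\{-\sigma h^2+\sigma d(d+h)/20\}<\sigma d^2/10 .$$
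If $t'-t\le h_*$, then (6.6) gives $A(t',0)>B(t',0)$. Otherwise $\phi^1_{t',d/2}$ is supported in $[t,t']$ and gives
$$A(t',0)\ge\sigma d^2/4-3\sigma d^2/40>B(t',0).$$
Since $D(t,0;f)\le C\Sigma$, the proof is complete. ∎

#### 6.6.3. Quantile Replacement

For $u\in(0,1)$, let
$$q_{i,u}(\lambda)=\inf\{x:\mathbb P_{\mathbf f}(\hat z_i(\lambda)\le x)\ge u\}.$$
This is nondecreasing in $\lambda$, with limits $0$ and $1$. We claim that, for all $t\in[0,1]$,
$$\lambda\in\partial F_{q_{i,u}}(t)\quad\Longrightarrow\quad D(t,\lambda;f_i)^2\le C\varepsilon^2\log\frac5{u\wedge(1-u)}.\tag{6.7}$$
If $t$ minimizes $f_i(x)-\lambda x$, then $D=0$.

Suppose $t$ lies to the right of all the minimizers. Take $t'<t$ close to $t$, and then $\lambda'\in(\lambda,f_i'(t'-))$. By (3.2), $q_{i,u}(\lambda')\ge t>t'$. Proposition 6.1 gives
$$1-u<\mathbb P(\hat z_i(\lambda')>t')\le5\exp\{-cD(t',\lambda';f_i)^2/\varepsilon^2\}.$$
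Let $\lambda'\downarrow\lambda$, then $t'\uparrow t$, and apply Lemma 6.1(a).

If $t$ lies to the left of all the minimizers, take $t'>t$ close to $t$ and $\lambda'\in(f_i'(t'+),\lambda)$. Then $\mathbb P(\hat z_i(\lambda')<t')\ge u$, and the same argument applies. This proves (6.7).

Let $U_1,\dots,U_s$ be independent and uniform on $(0,1)$. Put $\tilde f_i(t)=F_{q_{i,U_i}}(t)+\varepsilon t^2/2$. For each fixed $\lambda$, $q_{i,U_i}(\lambda)$ has the law of $\hat z_i(\lambda)$. By (3.2), for a random $z$ and $t\in(0,1)$,
$$\mathbb P(F_z'(t+)>\lambda)=\lim_{n\to\infty}\mathbb P(z(\lambda+1/n)\le t).$$
So $\tilde f_i'(t+)$ and $\hat f_i'(t+)$ have the same law. By Theorem 3.1, the minimizer $Z^*$ of $\sum_i\tilde f_i(t_i)$ over $K$ has the law of $\hat Z_K$.

Because $K$ meets the open cube, the subdifferential sum rule (Rockafellar, 1970, Theorem 23.8) applies. It gives $\lambda_i\in\partial F_{q_{i,U_i}}(Z_i^*)$ such that $\mu_i=\lambda_i+\varepsilon Z_i^*$ satisfies $\langle\boldsymbol\mu,\mathbf x-Z^*\rangle\ge0$ on $K$.

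The variables $\xi_i=-\log\{2(U_i\wedge(1-U_i))\}$ are independent standard exponentials. By (6.7) and Lemma 6.1(a), $D(Z_i^*,\mu_i;f_i)^2\le C\varepsilon^2(1+\xi_i)$. Lemma 6.1(b) now supplies $\mathbf g$. ∎

### 6.7. Proof of Theorem 3.3

Put $\Delta^2=C_0\varepsilon^2\sum_i(1+\xi_i)$. Theorem 3.2 gives $\|Z^*-Z_K(\mathbf f)\|^2\le\omega_K(\Delta;\mathbf f)$, for any seminorm. The first bound follows from $\mathbb P(\sum_i\xi_i>y)\le2^se^{-y/2}$.

For the second, let $a=C_0/(2L^2)\le1/2$. By Proposition 2.1 at noise level $L\varepsilon$,
$$\mathbb E\,\omega_K(\Delta;\mathbf f)\le16R_K(L\varepsilon;\mathbf f)\,\mathbb Ee^{\Delta^2/(2L^2\varepsilon^2)}=16R_K(L\varepsilon;\mathbf f)\Big(\frac{e^a}{1-a}\Big)^s\le16e^{3as}R_K(L\varepsilon;\mathbf f).\quad∎$$

### 6.8. Proof of Theorem 3.4

Keep the notation of Section 6.4. Suppose $\|g_i-f_i\|\le r_i\varepsilon$ with $r_i\ge1$, and let $\mathbf y=Z_{K_b}(\mathbf g)$. We claim that
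$$\|\mathbf y-\mathbf m\|_1\le C\Big(r_1\rho_2+\sum_{j\ge2}r_j\rho_j\Big).\tag{6.8}$$
To deduce the theorem, apply (6.8) to $\mathbf h\in\mathcal N(\mathbf f)$ with $r_i=2$. Apply it also to the function supplied by Theorem 3.2 under $\mathbf h$, with $r_i=2+\sqrt{C_0(1+\xi_i)}$. Then use the triangle inequality and take expectations.

To prove (6.8), subtract $\mu x$ from every $f_i$ and $g_i$. The water depth $H_i=u_i(\mu)-\min f_i$ satisfies $H_i^2\rho_i/3\le\varepsilon^2\le H_i^2\rho_i$ by convexity. Put $\gamma_i=\varepsilon\rho_i^{-3/2}$. Convexity then gives:

- $f_i'\le-\gamma_i$ to the left of $J_i$;
- $f_i'\ge\gamma_i$ to the right of $J_i$;
- $f_i'\le2H_i/\rho_i\le2\sqrt3\,\gamma_i$ to the left of $m_i$.

There is a multiplier $\nu$ such that each $y_i$ minimizes $g_i(x)-\nu x$ on $[0,1]$. By reflection we may assume $\nu\ge0$. If $y_i$ lies to the left of $J_i$, then $g_i'-f_i'\ge\gamma_i$ on the gap between them. So (6.1) yields
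$$(m_i-y_i)_+\le Cr_i\rho_i\quad\text{for all }i.\tag{6.9}$$

*Case $\nu\le\gamma_2/2$.* Let $j\ge2$. If $y_j$ lies to the right of $J_j$, then $f_j'-g_j'\ge\gamma_j/2$ on the gap. Thus $|y_j-m_j|\le Cr_j\rho_j$. The budget gives $|y_1-m_1|\le\sum_{j\ge2}|y_j-m_j|$, and (6.8) follows.

*Case $\nu>\gamma_2/2$.* The budget gives $\|\mathbf y-\mathbf m\|_1=2\sum_i(m_i-y_i)_+$. By (6.9), it suffices to show $(m_1-y_1)_+\le Cr_1\rho_2$. If $\rho_1\le6\rho_2$, this is again (6.9). Otherwise $2\sqrt3\,\gamma_1\le\gamma_2/4$. Then $g_1'-f_1'\ge\gamma_2/4$ on $(y_1,m_1)$, and (6.1) applies. ∎

### 6.9. Proof of Theorem 4.1

Fixing the extra coordinates at the center reduces the problem to $s=4$. Translate the cube to $[-\frac12,\frac12]^4$. Let $\kappa=\varepsilon^{-1/15}$, which is large, and put
$$(h_1,h_2,h_3,h_4)=(\kappa^{-2},\kappa^{-2},\kappa^{-6},\kappa^{-1}),\qquad a_i=\varepsilon h_i^{-5/2}.$$
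Thus $a_1=a_2=a:=\kappa^{-10}$, $a_3=1$ and $a_4=a\kappa^{-5/2}$. Let $f_i(x)=a_ix^2/2$, centered. Let $K$ consist of the points of the cube of the form
$$\Big(\frac{p+q}2,\ \frac{p-q}2,\ \kappa^{-5}p,\ \kappa q\Big).$$
On $K$ we have $\partial_p\mathbf f=\frac32ap$ and $\partial_q\mathbf f=\theta aq$, where $\theta=\frac12+\kappa^{-1/2}\le1$. So $Z_K(\mathbf f)=0$.

*The modulus.* Let $\|\mathbf g-\mathbf f\|\le L\varepsilon$ and $\Lambda=L^{2/5}$. Suppose first that $\Lambda\le\kappa/40$. At points $|x|\le17\Lambda/\kappa$, we have
$$|g_i'(x\pm)-a_ix|\le4\Lambda a_ih_i.$$
Otherwise $g_i'-f_i'$ would have constant sign and size at least $2\Lambda a_ih_i$ on an adjacent interval of length $2\Lambda h_i$. Then (6.1) would give $\|g_i-f_i\|^2\ge\frac{32}{12}L^2\varepsilon^2$.

Consider the rectangle $|p|\le6\Lambda/\kappa$, $|q|\le17\Lambda/\kappa^2$. On it, the one-sided partial derivatives of $\mathbf g$ differ from those of $\mathbf f$ by at most $8\Lambda a/\kappa$ in $p$ and $8\Lambda a/\kappa^2$ in $q$. So $\mathbf g$ strictly decreases inward from each side, and its minimizer over $K$ lies in the rectangle. Hence
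$$\omega_K(L\varepsilon;\mathbf f)\le CL^{4/5}\kappa^{-2}.\tag{6.10}$$
This bound is trivial when $\Lambda>\kappa/40$.

*The alternatives.* Fix an odd $C^2$ function $\zeta$ supported in $[-1,1]$, with $|\zeta''|\le1$ and $\zeta'=-\gamma$ on $[-\frac12,\frac12]$ for an absolute constant $\gamma\in(0,1)$. Then $|\zeta'|\le1$ and $\|\zeta\|\le1$. For $1\le k\le M=\lceil\sqrt\kappa\rceil$, put
$$d=\kappa^{-2}\big(\tfrac14\log\kappa\big)^{1/5},\qquad q_*=\frac{\gamma d}{2\theta},\qquad p_k=4kd,\qquad\vartheta_k=\frac{\kappa(3p_k-\gamma d)}{2\gamma}.$$
Both $\max_k\kappa p_k$ and $\max_k\vartheta_k$ tend to $0$ as $\kappa\to\infty$. Obtain $\mathbf g^k$ from $\mathbf f$ by adding
$$ad^2\,\zeta\Big(\frac{t_1-(p_k+q_*)/2}{d}\Big)+\vartheta_kh_3^2\,\zeta\Big(\frac{t_3}{h_3}\Big).$$
The components remain centered, convex and 1-Lipschitz. At $(p_k,q_*)$,
$$\partial_p\mathbf g^k=\tfrac32ap_k-\tfrac12\gamma ad-\gamma\vartheta_ka/\kappa=0,\qquad\partial_q\mathbf g^k=\theta aq_*-\tfrac12\gamma ad=0 .$$
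Near this point $\mathbf g^k$ has the same Hessian as $\mathbf f$, so the point is its unique minimizer. Its fourth coordinate is $\kappa q_*$ for every $k$.

The perturbations of $f_1$ have disjoint supports and squared norms at most $\frac14\varepsilon^2\log\kappa$. Those of $f_3$ have norms at most $\vartheta_k\varepsilon$. For the mixture $Q=M^{-1}\sum_k\mathbb P_{\mathbf g^k}$,
$$1+\chi^2(Q,\mathbb P_{\mathbf f})=\frac1{M^2}\sum_{k,l}e^{\langle\mathbf g^k-\mathbf f,\,\mathbf g^l-\mathbf f\rangle/\varepsilon^2}\le e^{\max_k\vartheta_k^2}\Big(1+\frac{\kappa^{1/4}}M\Big)\to1 .$$
So, with $\mathbb P_{\mathbf f}$-probability at least $1-2\alpha-o(1)\ge1/2$, the fourth projection of an honest set contains both $0$ and $\kappa q_*$. Since $(\kappa q_*)^2\ge c\kappa^{-2}(\log\kappa)^{2/5}$, (6.10) completes the proof. ∎

### 6.10. Proof of Theorem 4.2

For a continuous path $X$, define the seminorm
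$$N(X)=\sup\Big(\sum_{j:\,h_j\ge\varepsilon^{2/3}}\frac1{h_j}\Big(\int\phi_j\,dX\Big)^2\Big)^{1/2},$$
where the supremum runs over all ladders at all points, and their reflections. Let $r=\sqrt{\log(s/(\alpha\varepsilon))}$. We first show that the event $E=\{\max_iN(W_i)\le C_1r\}$ has probability at least $1-\alpha$, for an absolute constant $C_1$.

For a fixed ladder the sum has $O(\log(1/\varepsilon))$ terms, each with bounded mean. By (6.3), its square root is a $C$-Lipschitz function of the white noise. Extend the $W_i$ to the line. Gaussian concentration and a union bound control all ladders with $(t,h_0)$ on a grid of mesh $\varepsilon^2$: they are at most $Cr$, for all $i$, with probability at least $1-\alpha/2$.

Rounding $(t,h_0)$ up to the grid moves each jump of a kernel by at most $3\varepsilon^2$, and at most doubles each scale. With probability at least $1-\alpha/2$, all increments of all the $W_i$ over such distances, within the bounded range involved, are at most $C\varepsilon r$. Since $\sum_{h_j\ge\varepsilon^{2/3}}1/h_j\le2\varepsilon^{-2/3}$, the rounding contributes at most $C\varepsilon^{2/3}r$. This proves the bound on $\mathbb P(E)$.

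Define
$$CS=\Big\{Z_K(\mathbf g):\mathbf g\in\mathcal L_s(K),\ N\big(Y_i-\textstyle\int_0^{\cdot}g_i\big)\le C_1\varepsilon r\text{ for all }i\Big\}.$$
On $E$ it contains $Z_K(\mathbf f)$, so it is honest.

Still on $E$, let $\mathbf y=Z_K(\mathbf g)$ with $\mathbf g$ as in this definition. Then $N(\int_0^\cdot(f_i-g_i))\le2C_1\varepsilon r$. Extend each $g_i$ to a 1-Lipschitz convex function on $\mathbb R$. Optimality of $\mathbf y$ gives $\mu_i\in\partial g_i(y_i)\subset[-1,1]$ with $\langle\boldsymbol\mu,\mathbf x-\mathbf y\rangle\ge0$ on $K$.

Suppose $y_i$ lies to the right of all minimizers of $f_i(x)-\mu_ix$. For $t<y_i$ close to $y_i$, we have $f_i'(t-)>\mu_i\ge g_i'(t-)$. By (3.1), every ladder at $t$ satisfies
$$\langle\phi_j,f_i\rangle-\mu_ih_j^2\le\min\{\langle\phi_j,f_i-g_i\rangle,\ 2h_j^2\}.$$
Use the first bound when $h_j\ge\varepsilon^{2/3}$ and the second otherwise. Lemma 6.2 gives $D(t,\mu_i;f_i)\le C\varepsilon r$, and Lemma 6.1(a) extends this to $t=y_i$. The case where $y_i$ lies to the left is symmetric, and in the remaining case $D=0$.

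By Lemma 6.1(b), $\mathbf y$ is the minimizer of a function in $\mathcal F_s(K)$ within $C\varepsilon r\sqrt s$ of $\mathbf f$. Thus $\|\mathbf y-Z_K(\mathbf f)\|^2\le\omega_K(C\varepsilon r\sqrt s;\mathbf f)$ for every $\mathbf y\in CS$, which gives the bound on the diameter. ∎

## References

Cai, T. T., Chen, R., and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: Optimality, adaptivity and uncertainty principles. *Annals of Statistics*, 52:392–411.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statistica Sinica*, 25:423–456.

Chatterjee, S., Duchi, J., Lafferty, J., and Zhu, Y. (2016). Local minimax complexity of stochastic convex optimization. *Advances in Neural Information Processing Systems*, 29.

Chen, R. (n.d.). Optimal estimation and inference for minimizer and minimum of multivariate additive convex function. Manuscript.

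Deng, H., Han, Q., and Sen, B. (2020). Inference for local parameters in convexity constrained models. arXiv:2006.10264.

Dette, H., Neumeyer, N., and Pilz, K. F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli*, 12:469–490.

Duchi, J. C. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49:21–48.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9:423–449.

Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101.

Ibaraki, T. and Katoh, N. (1988). *Resource Allocation Problems: Algorithmic Approaches*. MIT Press.

Jiang, L. and Pananjady, A. (2026). Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

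Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rockafellar, R. T. (1984). *Network Flows and Monotropic Optimization*. Wiley.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
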